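# A Tractable Max CSP Whose Supermodular Formulations Are Exponential on Every Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krokhin and Larose solved Max CSP with supermodular constraints on diamonds by re-encoding it as Min Cut, which is a supermodular problem on a different lattice. We show that this method does not extend to all tractable cases of Max CSP, whatever lattice is used. We consider two kinds of reduction in which the weights enter linearly. *Gadget reductions* are local and need only preserve the optimum. *Formulations* need not be local, but they encode and decode solutions by maps that do not depend on the weights. We give a tractable set of unary and binary predicates on eleven values that has no gadget reduction to real-valued supermodular functions on any finite lattice, and whose smallest formulations on $t$ variables have height $2^{\Theta(t)}$. We also prove that every supermodular set function is expressed by some tractable set of predicates. In contrast, one such function on six elements, together with literals and implications, obeys both lower bounds for reductions to supermodular *predicates* on arbitrary finite lattices.

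**Keywords:** maximum constraint satisfaction problem, supermodularity, lattice order, gadget reductions, lower bounds

## 1 Introduction

This paper concerns the extent to which lattice orders explain the tractable cases of the maximum constraint satisfaction problem. A *predicate* on a finite set $D$ is a function $D^m\to\{0,1\}$.

**Definition 1.** Let $\mathcal F$ be a finite set of predicates on $D$. An instance of Max CSP($\mathcal F$) consists of variables $x_1,\dots,x_t$ and constraints $f_j(\mathbf x_j)$ with positive integer weights $\varrho_j$. Here $f_j\in\mathcal F$, and $\mathbf x_j$ is a tuple of variables, not necessarily distinct. The task is to maximize $\sum_j\varrho_jf_j(\mathbf x_j)$ over $D^t$.

Supermodularity on a lattice was proposed in [2] as the source of tractability for this problem. After removing redundant values, it accounts for all tractable cases on at most three values [2, 8], and for all those containing the fixed-value constraints [4], unless **P** = **NP**. On four values, Jonsson, Kuivinen and Thapper [9] found tractable cases that no lattice order of the domain accounts for. It is now known that linear programming solves supermodular problems on every finite lattice [10]. It also solves every problem Max CSP($\mathcal F$) that is not **NP**-hard [13].

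These results leave open the possibility that a lattice is always present, but on a different set. The work of Krokhin and Larose [11] shows that changing the set can matter.

*Example 1.* Consider the at most binary supermodular predicates on a diamond with three or more atoms. By [11, Proposition 2], no distributive lattice on the same domain makes them all supermodular. However, [11, Theorem 6] replaces each variable by several Boolean variables and each constraint by a small network. The result is an instance of Min Cut, which is a supermodular problem on the two-element chain.

*Problem 1.* Can every tractable problem Max CSP($\mathcal F$) be re-encoded in this way as a supermodular problem on *some* finite lattice?

We answer this in the negative, for two generalizations of the construction in Example 1. Both keep the weights as linear coefficients. Both allow new values, auxiliary variables, hard constraints, arbitrary arities and arbitrary finite lattices. Our results are as follows.

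1. A tractable set of predicates on eleven values has no gadget reduction to supermodular functions, even real-valued ones. Its formulations on $t$ variables have height $2^{\Omega(t)}$, which is optimal up to the constant in the exponent.
2. For every $n$, a single tractable set of unary and binary predicates expresses *all* supermodular set functions on $n$ elements.
3. Supermodular predicates on lattices do not have this power. If the target functions are weighted sums of predicates, as in Example 1, then both lower bounds hold for one set function on six elements, together with literals and implications.

The first result depends on treating the unary constraints on a variable separately. The other two show that, for reductions to predicates, merging those constraints does not always help.

The closest earlier result is that of [9], which concerns orders on the given domain. Živný, Cohen and Jeavons [14] showed that cut functions do not express all submodular functions. Iwamasa [7] studied Boolean encodings with a decoding map, and excluded natural encodings of some bisubmodular and $k$-submodular functions. In our results the problem to be simulated has only 0/1-valued constraints, the lattice and the encoding are arbitrary, and the exponential bound does not assume locality.

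Section 2 defines the reductions, and Section 3 constructs the tractable problems. In Section 4 we show that two of them lack a structure that we call a model. Sections 5 and 6 extract a model from any gadget reduction and from any small formulation, respectively.

## 2 Preliminaries

All lattices are finite, with meet $\sqcap$, join $\sqcup$ and order $\sqsubseteq$. The *height* of a lattice is the number of steps in a longest chain. A function $g$ on a lattice is *submodular* if
$$g(x\sqcap y)+g(x\sqcup y)\le g(x)+g(y)\quad\text{for all }x,y.$$
It is *supermodular* if $-g$ is submodular, and *modular* if it is both. Reversing the order preserves these properties. We use two elementary facts throughout.

- The minimizers of a submodular function form a sublattice. This also holds if the value $+\infty$ is allowed.
- Two real-valued submodular functions with constant sum are both modular.

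We write $[P]$ for the truth value, 0 or 1, of a statement $P$.

It is convenient to minimize the weight of violated constraints. We therefore replace each predicate $f$ by the *cost function* $1-f$, which turns supermodularity into submodularity. From now on, a *language* is a finite set of real-valued cost functions, and its instances are to be minimized. The problems Max CSP($\mathcal F$) correspond to the 0/1-valued languages.

A *predicate sum* on a lattice is a constant plus a non-negative combination of 0/1-valued submodular functions. The cost of any instance of Max CSP with supermodular constraints is a predicate sum.

We need the following classical results.

**Theorem 1 ([5, 12]).** *Let $\mathcal D$ be a family of subsets of a finite set $E$ that contains $\emptyset$ and $E$ and is closed under union and intersection. Let $f$ be submodular on $\mathcal D$.*

1. *For each $S\in\mathcal D$ there is $m\in\mathbb R^E$ such that $f(T)\ge f(\emptyset)+\sum_{e\in T}m_e$ for all $T\in\mathcal D$, with equality for $T=S$.*
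2. *Given an evaluation oracle and the preorder describing $\mathcal D$, one can minimize $f$ in polynomial time.*

We now define the two kinds of reduction.

**Definition 2.** A *gadget reduction* for a language $\mathcal F$ consists of a lattice $L$ and, for each $f\in\mathcal F$ of arity $m$, a lattice $L_f$, a sublattice $K_f$ of $L^m\times L_f$, and a submodular function $G_f:K_f\to\mathbb R$. Put
$$g_f(\mathbf y)=\min\{G_f(\mathbf y,z):(\mathbf y,z)\in K_f\},$$
with $\min\emptyset=+\infty$. We require that, for every instance,
$$\min_{D^t}\sum_j\varrho_jf_j(\mathbf x_j)=\min_{L^t}\sum_j\varrho_jg_{f_j}(\mathbf x_j).\tag{1}$$
The reduction is *into predicates* if every $G_f$ is a predicate sum.

Here $L$ may be a product, so a variable may become a block of variables. The lattice $L_f$ holds the auxiliary variables, and $K_f$ describes hard constraints. A common scaling factor and additive constants can be absorbed into the $G_f$. Each $g_f$ is submodular. By scaling and continuity, (1) extends to positive real weights.

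**Definition 3.** List all constraints that can be formed from $\mathcal F$ on $t$ variables, and let $f_j(\phi)$ be the cost of the $j$-th one under $\phi\in D^t$. A *formulation* of $\mathcal F$ on $t$ variables consists of a lattice $K$, submodular functions $G_j:K\to\mathbb R$, and maps $\sigma:D^t\to K$ and $\tau:K\to D^t$ such that
$$G_j(\sigma(\phi))\le f_j(\phi)\quad\text{and}\quad f_j(\tau(y))\le G_j(y)\tag{2}$$
for all $j$, $\phi$ and $y$. Its *height* is that of $K$. It is *into predicates* if every $G_j$ is a predicate sum.

For any non-negative weights, $\tau$ sends minimizers of $\sum_j\varrho_jG_j$ to optimal assignments. The definition is modelled on formulations of problems by linear programs [1] and on the encodings in [7]. Nothing in it has to be local or efficiently computable.

If $K$ is a sublattice of $L_1\times\dots\times L_k$, its height is at most $\sum_i(|L_i|-1)$. A lower bound on the height therefore bounds the total size of the domains of the new variables.

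The network of [11] is a gadget reduction into predicates. Its finite cuts also give a formulation of polynomial height. Every language has a formulation into predicates of height $|D|^t-1$: order $D^t$ as a chain, and note that every function on a chain is a predicate sum.

## 3 A family of tractable languages

In our languages each value has a *type*, which is a set, and different variables interact only through their types. This resembles the dual encoding of constraint problems (see [3]). The difficulty is to make the unary costs 0/1-valued without losing tractability.

**Definition 4.** Let $E$ be a finite set, and let $\pi:D\to2^E$ be a map whose image contains $\emptyset$ and $E$. Call $\pi(d)$ the *type* of $d$, and put $b_e(d)=[e\in\pi(d)]$. A *typed language* consists of the *implications*
$$c_{ee'}(x,x')=b_e(x)\,(1-b_{e'}(x'))\qquad(e,e'\in E)$$
and a finite set $\mathcal U$ of unary cost functions containing all *literals* $b_e$ and $1-b_e$, subject to two conditions.

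- **(T1)** For all $d,d'$ there are values $d^-,d^+$, of types $\pi(d)\cap\pi(d')$ and $\pi(d)\cup\pi(d')$, with $u(d^-)+u(d^+)\le u(d)+u(d')$ for every $u\in\mathcal U$.
- **(T2)** Any two values are distinguished by a 0/1-valued function $u$ such that $u,1-u\in\mathcal U$.

The language is *pointed* if exactly one value, denoted $\bot$, has type $\emptyset$, and some value has a type other than $\emptyset$ and $E$.

Condition (T1) is trivial for comparable types, since we can reuse $d$ and $d'$. For a non-negative combination $U$ of members of $\mathcal U$, define
$$\widehat U(S)=\min\{U(d):\pi(d)=S\}.$$
By (T1), the family $\pi(D)$ is closed under union and intersection, and $\widehat U$ is submodular on it.

**Proposition 1.** *Every typed language is tractable.*

*Proof.* Let $U_v$ be the total unary cost on $x_v$. The best assignment with types $S_1,\dots,S_t$ costs $\sum_v\widehat U_v(S_v)$ plus the cost of the implications. The latter is a directed cut function of the types. The total is thus submodular on $\pi(D)^t$, and Theorem 1(2) applies. □

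*Example 2.* Let $E=\{0,1,2\}$. The table defines eleven values and three functions $a_1,a_2,a_3$. The indices $i,j,k$ range over $\{0,1\}$, and $\oplus$ is addition modulo 2.

| value | type | $(a_1,a_2,a_3)$ |
|---|---|---|
| $\bot$ | $\emptyset$ | $(0,0,0)$ |
| $\mathsf A_k$ | $\{0\}$ | $(0,0,k)$ |
| $\mathsf B_i$ | $\{0,1\}$ | $(i,0,1)$ |
| $\mathsf C_j$ | $\{0,2\}$ | $(0,j,0)$ |
| $\mathsf D_{ij}$ | $\{0,1,2\}$ | $(i,j,i\oplus j)$ |

Let $\mathcal U$ consist of the literals, the functions $a_1,a_2,a_3$, and their complements. The only pairs with incomparable types are $\mathsf B_i,\mathsf C_j$. For these, the values $\mathsf A_{1-(i\oplus j)}$ and $\mathsf D_{ij}$ satisfy (T1) with equality. Condition (T2) is clear from the table. We obtain a pointed, 0/1-valued typed language, which we call $\mathcal A$.

The next theorem shows that 0/1-valued typed languages realize all the functions $\widehat U$ that submodularity permits.

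**Theorem 2.** *For every $n\ge1$ there is a 0/1-valued typed language $\mathcal F_n$, with $|E|=n$ and $\pi(D)=2^E$, such that every submodular function $f:2^E\to\mathbb R$ differs by a constant from some $\widehat U$.*

*Construction.* Let $\mathcal P$ be the set of unordered pairs of incomparable subsets of $E$. For $P=\{S,T\}\in\mathcal P$, put
$$P^\cap=S\cap T,\qquad N(P)=\{B\subseteq S\cup T: B\not\subseteq S,\ B\not\subseteq T\}.$$
For each $B\in N(P)$, fix an element $e(P,B)\in B\setminus P^\cap$. Every member of $N(P)$ has at least two elements. Conversely, if $|B|\ge2$, then $B\in N(P)$ for any partition $P$ of $B$ into two non-empty parts.

A value is a triple $d=(A,\kappa,J)$, where

- $A\subseteq E$ is its type;
- $\kappa$ assigns to each $B\subseteq A$ with $|B|\ge2$ a pair $\kappa(B)\in\mathcal P$ such that $B\in N(\kappa(B))$;
- $J$ is a subset of $\{P\in\mathcal P:A\subseteq P^\cap\}$.

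For $P\in\mathcal P$ and $B\in N(P)$, define
$$u_{P,B}(d)=[e(P,B)\in A]+[P\in J]-[B\subseteq A\text{ and }\kappa(B)=P].\tag{3}$$
Let $\mathcal U$ consist of the literals and all functions $u_{P,B}$ and $1-u_{P,B}$.

*Proof.* If $e(P,B)\in A$, then $A\not\subseteq P^\cap$, so the second term of (3) vanishes. If $e(P,B)\notin A$, then the third term vanishes. Hence $u_{P,B}$ is 0/1-valued.

The literals determine $A$. If $A\subseteq P^\cap$, then $u_{P,B}(d)=[P\in J]$. If $B\subseteq A$, then $u_{P,B}(d)=[\kappa(B)\ne P]$. So $J$ and $\kappa$ are determined as well, which proves (T2).

For (T1), take $d=(A,\kappa,J)$ and $d'=(A',\kappa',J')$ with incomparable types, and let $Q=\{A,A'\}$. Neither $A$ nor $A'$ is contained in $Q^\cap$, so $Q\notin J\cup J'$. Put
$$d^-=(A\cap A',\ \kappa^-,\ J\cup J'\cup\{Q\}),\qquad d^+=(A\cup A',\ \kappa^+,\ J\cap J'),$$
where $\kappa^-$ is the restriction of $\kappa$, and
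$$\kappa^+(B)=\begin{cases}\kappa'(B)&\text{if }B\subseteq A',\\ \kappa(B)&\text{if }B\subseteq A\text{ and }B\not\subseteq A',\\ Q&\text{if }B\in N(Q).\end{cases}$$
Both triples are values. For each bracket in (3), compare its sum over $d^-,d^+$ with its sum over $d,d'$. The first sum is unchanged. The second and third each increase by $[P=Q]$, and these increases cancel. So (T1) holds with equality.

Now write $f(A)=\sum_{B\subseteq A}\mu(B)$ by Möbius inversion. For $P=\{S,T\}$, submodularity gives
$$\Delta(P):=-\sum_{B\in N(P)}\mu(B)=f(S)+f(T)-f(S\cap T)-f(S\cup T)\ge0.$$
Consider the function
$$W=\mu(\emptyset)+\sum_{e\in E}\mu(\{e\})\,b_e+\sum_{P\in\mathcal P}\sum_{B\in N(P)}\mu(B)\,\bigl(b_{e(P,B)}-u_{P,B}\bigr).$$
Each $B\subseteq A$ with $|B|\ge 2$ has $\kappa(B)=P$ for exactly one $P$. Hence (3) gives
$$W(A,\kappa,J)=f(A)+\sum_{P\in J}\Delta(P).$$
The minimum over values of type $A$ is $f(A)$, attained when $J=\emptyset$. Since $\mathcal U$ is closed under complements, $W$ differs by a constant from a non-negative combination of its members. □

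*Example 3.* Let $E$ consist of the six two-element subsets of $\{1,2,3,4\}$. For $a=1,\dots,4$, define the *line* $\ell_a=\{e\in E:a\in e\}$. Put $r(S)=2$ if $S$ is a line, and $r(S)=\min(|S|,3)$ otherwise. This is the rank function of a matroid isomorphic to $M(K_4)$, so it is submodular.

Take $D=2^E$, let $\pi$ be the identity, and let $\mathcal U$ consist of $r$ and the literals. This is a pointed typed language, which we call $\mathcal R$.

*Remark 1.* By Theorem 2, $r$ equals $\widehat U$ up to a constant, for a fixed combination $U$ of unary constraints of $\mathcal F_6$. Replacing $r$ by $U$ turns instances of $\mathcal R$ into instances of $\mathcal F_6$, with the same optima up to these constants. Assignments are translated in one direction by choosing a minimizer of $U$ of each type, and in the other by $\pi$.

A gadget reduction or formulation for these instances of $\mathcal F_6$ therefore gives one for $\mathcal R$. So lower bounds for $\mathcal R$ apply to the 0/1-valued language $\mathcal F_6$, even when the reduction may treat $U$ as a single constraint.

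## 4 Two obstructions to ordering

Let $p$ be a lattice term with variables indexed by $D$. We write $p(\pi)$ for the set obtained by evaluating $p$ on the types $\pi(d)$. Given lattice elements $y_d$, we write $p(\mathbf y)$ for the value of $p$ on them.

**Definition 5.** A *model* of a typed language consists of a lattice $K$ generated by elements $y_d$ ($d\in D$), and submodular functions $H_u:K\to\mathbb R$ ($u\in\mathcal U$). For every non-negative combination $U=\sum w_uu$, the function $H_U=\sum w_uH_u$ must satisfy:

- **(M1)** $H_U(y_d)\le U(d)$ whenever $U(d)=\widehat U(\pi(d))$;
- **(M2)** $H_U(p(\mathbf y))\ge\widehat U(p(\pi))$ for every lattice term $p$.

It is a *predicate model* if every $H_u$ is a predicate sum.

**Lemma 1.** *The language $\mathcal A$ has no model.*

*Proof.* Suppose it has one. For $u\in\mathcal U$, apply (M1) and (M2) to $u+(1-u)$. The function $H_u+H_{1-u}$ has minimum 1, attained at every generator. So it is constant, and $H_u$ is modular.

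Let $\mathbf a=(a_1,a_2,a_3)$ and $\mathbf H=(H_{a_1},H_{a_2},H_{a_3})$. Using complements, we can apply (M1) and (M2) to any real combination of $a_1,a_2,a_3$. Then (M2) says that
$$\mathbf H(p(\mathbf y))\in\operatorname{conv}\{\mathbf a(d):\pi(d)=p(\pi)\}.\tag{4}$$
Each $\mathbf a(d)$ is the unique minimizer of some linear function on $[0,1]^3$. So (M1) and (4) give $\mathbf H(y_d)=\mathbf a(d)$.

Put $z_{ij}=y_{\mathsf B_i}\sqcup y_{\mathsf C_j}$. By (4), the first two coordinates of $\mathbf H(y_{\mathsf B_i}\sqcap y_{\mathsf C_j})$ vanish. By modularity, the first two coordinates of $\mathbf H(z_{ij})$ are $i$ and $j$. The only point of the convex hull in (4) with these coordinates is $\mathbf a(\mathsf D_{ij})$. Hence
$$H_{a_3}(z_{ij})=i\oplus j.$$
The modular function $H_{a_3}$ takes values in $[0,1]$, so the sets where it equals 0 and where it equals 1 are both sublattices. It is therefore 0 at $z_{00}\sqcup z_{11}$ and 1 at $z_{01}\sqcup z_{10}$. But these are joins of the same four generators, a contradiction. □

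The next proof establishes an inclusion–exclusion inequality for predicate sums. It is analogous to the Mason–Ingleton inequalities for transversal matroids, and $M(K_4)$ is the classical example of a matroid that is not a gammoid (see [6]).

**Lemma 2.** *The language $\mathcal R$ has no predicate model.*

*Proof.* Suppose it has one. Write $H=H_r=c+\sum_kw_kg_k$, where $w_k>0$ and each $g_k$ is 0/1-valued and submodular. Write $y_a$ for $y_{\ell_a}$. For non-empty $J\subseteq\{1,2,3,4\}$, let $y_J$ be the meet of the $y_a$ with $a\in J$, and let $\ell_J=\bigcap_{a\in J}\ell_a$. For $|J|=1,2,3,4$, the rank $r(\ell_J)$ is $2,1,0,0$, respectively.

For all $I$ and $J$ we have
$$r(\ell_I)+r(\ell_J)=r(\ell_I\cap\ell_J)+r(\ell_I\cup\ell_J).$$
Indeed, the incomparable cases are two lines ($2+2=1+3$), a line and a point off it ($2+1=0+3$), and two points ($1+1=0+2$). Together with (M2), this gives
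$$H(y_I)+H(y_J)\ \ge\ H(y_{I\cup J})+H(y_I\sqcup y_J)\ \ge\ r(\ell_I)+r(\ell_J).\tag{5}$$
By (M1) and (M2), $H(y_a)=2$. If $H(y_I)=r(\ell_I)$ and $H(y_J)=r(\ell_J)$, then (5) is tight, and so $H(y_{I\cup J})=r(\ell_{I\cup J})$. By induction, $H(y_J)=r(\ell_J)$ for every $J$, and (5) is always tight. Consequently each $g=g_k$ satisfies
$$g(y_I)+g(y_J)=g(y_{I\cup J})+g(y_I\sqcup y_J).\tag{6}$$

Let $y^*=y_1\sqcup y_2\sqcup y_3\sqcup y_4$.

**Claim.** *Each $g=g_k$ satisfies $g(y^*)\le\sum_{J\ne\emptyset}(-1)^{|J|+1}g(y_J)$.*

Call $g(y_J)$ the colour of $J$. By (6), a union of sets of one colour has that colour. Hence every non-empty $M$ has an element $a$ such that all subsets of $M$ containing $a$ have the colour of $M$. Otherwise $M$ would be a union of sets of the other colour.

Remove such elements one at a time, starting from $\{1,2,3,4\}$. The claim is symmetric in the indices, so we may assume that they are removed in the order $4,3,2,1$. Then $g(y_J)=g(y_{\max J})$. For each $a>1$, the terms with $\max J=a$ cancel, so the alternating sum equals $g(y_1)$.

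If $g(y_1)=1$, we are done. If $g(y_1)=0$, then for $a>1$ equation (6) and $g(y_{\{1,a\}})=g(y_a)$ give $g(y_1\sqcup y_a)=0$. The zeros of $g$ form a sublattice, so $g(y^*)=0$. This proves the claim.

The signs in the alternating sum add up to 1, so the claimed inequality holds for constants as well, and hence for $H$. Thus $H(y^*)\le4\cdot2-6\cdot1=2$. But (M2) gives $H(y^*)\ge r(E)=3$. □

## 5 Gadget reductions do not exist

We now prove our first lower bound. No map between the solutions of the two problems is assumed.

**Theorem 3.** *The tractable 0/1-valued language $\mathcal A$ has no gadget reduction. The languages $\mathcal R$ and $\mathcal F_6$ have no gadget reduction into predicates.*

*Proof.* By Lemmas 1 and 2 and Remark 1, it suffices to turn a gadget reduction for a pointed typed language into a model, and a reduction into predicates into a predicate model. Fix such a reduction, and fix a value $\top$ of type $E$.

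**Claim 1.** *There is a map $\sigma:D\to L$ such that $g_f(\sigma(\mathbf d))=f(\mathbf d)$ for every $f$ in the language and every tuple $\mathbf d$.*

Take one variable $x_d$ for each $d\in D$, and impose all possible constraints. Give a large weight to each $u(x_d)$ for which $u$ is 0/1-valued and $u(d)=0$. Give weight 1 to the other constraints. By (T2), the assignment $x_d\mapsto d$ is the unique optimum, and it remains optimal under small changes of the weights.

Let $\sigma$ minimize the right-hand side of (1) for the chosen weights, and let $\mathbf d_j$ index the scope of the $j$-th constraint. The linear function
$$\boldsymbol\varrho\mapsto\sum_j\varrho_j\bigl(g_{f_j}(\sigma(\mathbf d_j))-f_j(\mathbf d_j)\bigr)$$
vanishes at the chosen weights, and by (1) it is non-negative near them. So all its coefficients vanish. This proves Claim 1.

Let $L'$ be the sublattice generated by $\sigma(D)$. By submodularity, all $g_u$ with $u\in\mathcal U$ are finite on $L'$. Put $\beta_e=g_{b_e}$. Applying (1) to a single variable shows that $g_{b_e}+g_{1-b_e}\ge1$. Equality holds on $\sigma(D)$, and hence on $L'$. So $\beta_e$ is modular on $L'$, and $g_{1-b_e}=1-\beta_e$ there.

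**Claim 2.** *If $b_e(d_k)=b_{e'}(d'_k)$ for $k=1,\dots,m$, then every $m$-ary lattice term $p$ satisfies*
$$\beta_e\bigl(p(\sigma(d_1),\dots,\sigma(d_m))\bigr)=\beta_{e'}\bigl(p(\sigma(d'_1),\dots,\sigma(d'_m))\bigr).$$

Let $g=g_{c_{ee'}}$. By (1), $g\ge0$. Its zeros form a sublattice of $L^2$ containing all pairs $(\sigma(d_k),\sigma(d'_k))$. So $g(y,y')=0$, where $y,y'$ are the two values of $p$ in the claim. The instance $(1-b_e(x))+c_{ee'}(x,x')+b_{e'}(x')$ has minimum 1, so (1) gives $\beta_e(y)\le\beta_{e'}(y')$. The reverse inequality follows by symmetry. This proves Claim 2.

**Claim 3.** *Let $y\in L'$, $S\in\pi(D)$ and $s\in\mathbb R$ satisfy $\beta_e(y)=s\,[e\in S]$ for all $e$. For every non-negative combination $U=\sum w_uu$, the function $g_U=\sum w_ug_u$ satisfies*
$$g_U(y)\ge(1-s)\,U(\bot)+s\,\widehat U(S).$$

Since the language is pointed, $\widehat U(\emptyset)=U(\bot)$. Choose $m$ for $\widehat U$ and $S$ by Theorem 1(1). Then $U-\sum_em_eb_e\ge U(\bot)$ on $D$. Up to a constant, the left-hand side is the cost of a one-variable instance, because both literals are available for each $e$. So (1) gives
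$$g_U(y)-\sum_em_e\beta_e(y)\ge U(\bot).$$
The sum here equals $s\,(\widehat U(S)-U(\bot))$. This proves Claim 3.

Put $o=\sigma(\bot)$ and $\iota=\sigma(\top)$. By Claim 2, the number $\lambda=\beta_e(o\sqcup\iota)$ does not depend on $e$. By modularity, $\beta_e(o\sqcap\iota)=1-\lambda$. Reversing all the lattice orders if necessary, we may assume that $\lambda>0$. Define
$$y_d=\sigma(d)\sqcup o.$$

To compute $\beta_e(p(\mathbf y))$, Claim 2 lets us replace each $\sigma(d)$ by $\iota$ or $o$, according as $b_e(d)$ is 1 or 0. The term $p$ is then evaluated in the chain $o\sqsubseteq o\sqcup\iota$. Hence $\beta_e(p(\mathbf y))=\lambda\,[e\in p(\pi)]$, and Claim 3 gives
$$g_U(p(\mathbf y))\ge(1-\lambda)U(\bot)+\lambda\,\widehat U(p(\pi)).\tag{7}$$
In the same way, $\beta_e(\sigma(d)\sqcap o)=(1-\lambda)\,b_e(d)$. If $U(d)=\widehat U(\pi(d))$, then submodularity and Claims 1 and 3 give
$$g_U(y_d)\le U(d)+U(\bot)-g_U(\sigma(d)\sqcap o)\le(1-\lambda)U(\bot)+\lambda\,U(d).\tag{8}$$

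It remains to restore the auxiliary variables. The tuples $(y,(z_u)_{u\in\mathcal U})$ with $(y,z_u)\in K_u$ for every $u$ form a lattice. Extend each $y_d$ to such a tuple by choosing each $z_u$ to attain $g_u(y_d)$. On the sublattice generated by these extensions, put
$$H_u=\frac{G_u(y,z_u)-(1-\lambda)\,u(\bot)}{\lambda}.$$
Then (8) gives (M1). Since $G_u(y,z_u)\ge g_u(y)$, (7) gives (M2). If the $G_u$ are predicate sums, then so are the $H_u$. □

In particular, $\mathcal A$ cannot be obtained by deleting redundant values from any language that is submodular on a lattice.

## 6 Formulations are exponentially large

In a formulation, the treatment of one variable may depend on the values of all the others. We show that, unless the height is exponential, this dependence disappears for some variable on a suitable set of assignments. We begin with two properties of 0/1-valued modular functions.

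**Lemma 3.** *Let $\beta$ be a 0/1-valued modular function on a lattice $K$ of height at most $h$.*

1. *There is a map $k:K\to\{0,\dots,h\}$ such that $k(x)$ determines $\beta(x)$, and $k(x\sqcup y)=\min(k(x),k(y))$.*
2. *Let $X\subseteq K$ be such that $\beta(x\sqcup y)=1$ whenever $x,y\in X$, $\beta(x)=1$ and $\beta(y)=0$. Then $\beta$ is a lattice homomorphism from the sublattice generated by $X$ to the chain $0<1$.*

*Proof.* Both level sets of $\beta$ are sublattices.

(1) Let $m_0$ be the top element. Let $m_{j+1}$ be the join of all $x\sqsubseteq m_j$ with $\beta(x)\ne\beta(m_j)$, stopping when there are none. The values $\beta(m_j)$ alternate, so the sequence strictly decreases. Put $k(x)=\max\{j:x\sqsubseteq m_j\}$. Then $\beta(x)=\beta(m_{k(x)})$, and the formula for joins is immediate.

(2) For $\beta(x)=1$ and $\beta(y)=0$, the conditions $\beta(x\sqcup y)=1$ and $\beta(x\sqcap y)=0$ are equivalent. So it suffices to show that the hypothesis survives adding to $X$ the join or meet of two members. Let $x,x'\in X$ have value 1, and let $y,y'\in X$ have value 0. The identities
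$$(x\sqcup x')\sqcup y=(x\sqcup y)\sqcup(x'\sqcup y),$$
$$(x\sqcap x')\sqcap y=(x\sqcap y)\sqcap(x'\sqcap y),$$
$$(x\sqcup y')\sqcup y=(x\sqcup y')\sqcup(x\sqcup y)$$
show that we may add $x\sqcup x'$, $x\sqcap x'$ or $x\sqcup y'$, each of which has value 1. The cases $y\sqcap y'$, $y\sqcup y'$ and $x\sqcap y$ are dual. □

**Theorem 4.** *There is $\varepsilon>0$ such that, for all sufficiently large $t$, every formulation of $\mathcal A$ on $t$ variables has height greater than $2^{\varepsilon t}$. The same holds for formulations of $\mathcal R$ and $\mathcal F_6$ into predicates.*

*Proof.* Fix a pointed typed language, and a formulation of height $h\le2^{\varepsilon t}$, where $\varepsilon$ will depend only on the language. For large $t$ we construct a model whose functions are restrictions of some of the $G_j$. Lemmas 1 and 2 and Remark 1 then give the theorem.

Replace $K$ by the sublattice generated by $\sigma(D^t)$. A *position* is a pair $i=(v,e)$ of a variable and an element of $E$. Write $\phi_i=b_e(\phi(v))$ and $\beta_i(y)=\tau(y)_i$.

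Let $G,G'$ correspond to the literals $b_e(x_v)$ and $1-b_e(x_v)$. By (2), $G\ge\beta_i$ and $G'\ge1-\beta_i$, while $G+G'\le1$ on $\sigma(D^t)$. Hence $G+G'=1$ on $K$. It follows that $\beta_i=G$ is modular, and that $\beta_i(\sigma(\phi))=\phi_i$.

If $\phi_i=1$ and $\psi_i=0$, define
$$s(\phi,\psi)=\beta_i(\sigma(\phi)\sqcup\sigma(\psi)).$$
This does not depend on the choice of $i$. Indeed, let $i'$ be another such position. The function corresponding to the implication from $i$ to $i'$ is non-negative and vanishes at $\sigma(\phi)$ and $\sigma(\psi)$. So it vanishes at their join, where (2) gives $\beta_i\le\beta_{i'}$. The reverse inequality is symmetric.

For each position $i$, apply Lemma 3(1) to $\beta_i$, and partition $D^t$ according to the value of $k(\sigma(\phi))$. We obtain at most $h+1$ parts, called *$i$-cells*. The bit $\phi_i$ is constant on each $i$-cell. Moreover:

$(*)$ *If $\phi_i=1$ and $\psi_i=0$, then $s(\phi,\psi)$ depends only on the $i$-cells of $\phi$ and $\psi$.*

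Call a set of assignments *full at* a variable if its members give that variable every value in $D$. Since the language is pointed, we can fix a value $d_*$ and elements $e_1\in\pi(d_*)$ and $e_0\in E\setminus\pi(d_*)$.

**Claim 1.** *If $\varepsilon$ is small enough and $t$ is large enough, then there are variables $a,v$ and a set $C\subseteq D^t$ such that:*

- *(a) all members of $C$ give $a$ the value $d_*$, and they lie in a single $(a,e_1)$-cell and a single $(a,e_0)$-cell;*
- *(b) for every $\phi\in C$ and $e\in E$, the $(v,e)$-cell of $\phi$ is full at $a$;*
- *(c) $C$ is full at $v$.*

Let $n=|E|$ and $\theta=1-1/|D|$. A set that fails to be full at $m$ or more variables has density at most $\theta^m$ in $D^t$. Let $\eta$ be the binary entropy function, and choose $0<\alpha<1/2$ so small that
$$\gamma:=2^{\eta(\alpha)}\theta^{1-\alpha}<1.$$
Recall that there are at most $2^{\eta(\alpha)t}$ sets of at most $\alpha t$ variables.

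Discard every assignment that lies in a cell which fails to be full at $\alpha^2t/n$ or more variables. These assignments have total density at most $nt(h+1)\theta^{\alpha^2t/n}$. Also discard the assignments that take the value $d_*$ at most $\alpha t$ times. They have density at most $\gamma^t$.

For a remaining assignment $\phi$ and a variable $a$, let $B(\phi,a)$ be the set of variables $v$ for which some $(v,e)$-cell of $\phi$ is not full at $a$. There are $nt$ positions, so
$$\sum_a|B(\phi,a)|\le nt\cdot\alpha^2t/n=\alpha^2t^2.$$
Thus at most $\alpha t$ variables $a$ have $|B(\phi,a)|>\alpha t$. We can therefore choose $a$ with $\phi(a)=d_*$ and $|B(\phi,a)|\le\alpha t$.

Group the remaining assignments by the chosen variable $a$, the set $B=B(\phi,a)$, the $(a,e_1)$-cell and the $(a,e_0)$-cell. There are at most $t\,2^{\eta(\alpha)t}(h+1)^2$ groups. A group that is full at some $v\notin B$ satisfies (a)–(c). If there is no such group, then each group has density at most $\theta^{(1-\alpha)t}$, and so
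$$1\le nt(h+1)\,\theta^{\alpha^2t/n}+\gamma^t+t(h+1)^2\gamma^t.$$
Choose $\varepsilon>0$ with $2^\varepsilon\theta^{\alpha^2/n}<1$ and $4^\varepsilon\gamma<1$. Then the right-hand side tends to 0 as $t$ grows, a contradiction. This proves Claim 1.

**Claim 2.** *Let $i=(v,e)$, and let $\phi,\phi',\psi,\psi'\in C$ satisfy $\phi_i=\phi'_i=1$ and $\psi_i=\psi'_i=0$. Then $s(\phi,\psi)=s(\phi',\psi')$.*

By (b), the $i$-cell of $\psi$ contains an assignment $\chi$ with $\chi_{(a,e_1)}=0$. By (a), $\phi$ and $\phi'$ lie in the same $(a,e_1)$-cell and have bit 1 at that position. Applying $(*)$ at the positions $i$, $(a,e_1)$ and $i$ in turn gives
$$s(\phi,\psi)=s(\phi,\chi)=s(\phi',\chi)=s(\phi',\psi).$$
Likewise, the $i$-cell of $\phi'$ contains an assignment $\chi'$ with $\chi'_{(a,e_0)}=1$. Applying $(*)$ at $i$, $(a,e_0)$ and $i$ gives
$$s(\phi',\psi)=s(\chi',\psi)=s(\chi',\psi')=s(\phi',\psi').$$
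This proves Claim 2.

By (c), for each $d\in D$ we can choose $\phi^d\in C$ with $\phi^d(v)=d$. Put $y_d=\sigma(\phi^d)$, and fix a value $\top$ of type $E$. Whenever $e\in\pi(d)\setminus\pi(d')$, Claim 2 gives
$$\beta_{(v,e)}(y_d\sqcup y_{d'})=s(\phi^\top,\phi^\bot).$$
The right-hand side does not depend on $e$, $d$ or $d'$. If it is 0, then all the corresponding meets have value 1, by modularity. Reversing the order of $K$ in that case, we may assume that all these joins have value 1.

By Lemma 3(2), each $\beta_{(v,e)}$ is a homomorphism on the sublattice generated by the $y_d$. So, for every term $p$, the assignment $\tau(p(\mathbf y))$ gives $v$ a value of type $p(\pi)$.

Let $H_u$ be the function corresponding to the constraint $u(x_v)$, restricted to this sublattice. The first inequality in (2) gives $H_u(y_d)\le u(d)$, and hence (M1). The second gives
$$H_U(p(\mathbf y))\ge U\bigl(\tau(p(\mathbf y))(v)\bigr)\ge\widehat U(p(\pi)),$$
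which is (M2). □

Together with the chain formulation of Section 2, this shows that the least height of a formulation of $\mathcal A$ is $2^{\Theta(t)}$.

## 7 Conclusion

We have shown that the re-encoding used for diamonds in [11] does not extend to all tractable cases of Max CSP, even if cuts are replaced by arbitrary submodular functions on arbitrary finite lattices. We have also shown that tractable sets of predicates express every submodular set function, while predicates that are supermodular on a lattice do not.

Some restriction on how a reduction uses the weights is necessary. The algorithm of Proposition 1 does reach a submodular set function, but only after taking minima that depend non-linearly on the weights.

Two questions remain. Does the exponential bound hold for non-local reductions that are linear in the weights and preserve the optimum, but have no decoding map? This would generalize both Theorem 3 and Theorem 4. And what is the smallest domain of a tractable Max CSP with no gadget reduction?
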